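# Stick-Breaking Weights and Newton's Estimate of a Mixing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's recursive estimate of a mixing distribution was designed to imitate a Dirichlet process calculation, and its convergence theory relies on weights that tend to zero. We ask whether the algorithm still forgets its initial guess when the weights are i.i.d., for example constant. It does so in every identifiable finite mixture if and only if the weights have a Beta$(1,\alpha)$ distribution. For these weights the algorithm is exactly solvable. For a general kernel on a compact parameter space, correctly specified or not, the empirical distribution of the iterates converges almost surely to the law of a Dirichlet process, whose base measure is the unique solution of an explicit inequality. For every other weight distribution there is a correctly specified twelve-component mixture in which the initial guess decides which half of the components dies out. We also find the exact finite-sample law of a randomized version of the usual estimate.

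## 1. Introduction

This paper studies the long-run behavior of Newton's algorithm [20, 21] when its weights do not vanish, and finds an exact connection between the algorithm and the Dirichlet process.

In a mixture model, the observations have density
$$
\Pi_F(x)=\int_\Theta p(x|\theta)\,F(d\theta),
$$
with a known kernel $p$ and an unknown mixing distribution $F$. Newton's algorithm estimates $F$ by moving the current guess a fraction $w_i$ of the way toward the posterior given the $i$th observation. Martin and Ghosh [18] analyze it as a stochastic approximation, in which the condition $\sum w_i=\infty$ serves to remove the influence of the starting value. They point out a gap in Newton's convergence argument, which places only this condition on the weights. They then prove consistency with the further condition $\sum w_i^2<\infty$.

This suggests a question. *If the weights do not tend to zero, is the initial guess still forgotten, and what is left in its place?* We consider i.i.d. weights, a class that includes the constant weights used for tracking. The estimate now keeps fluctuating, so the objects of interest are its long-run average and its long-run distribution.

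In Section 2 we show that a Newton step with a Beta$(1,\alpha)$ weight changes the law of a Dirichlet process only by a linear density factor, whatever the kernel. An $n$-step version of this identity gives the exact law of a randomized Newton estimate.

In Section 3 we prove that, with i.i.d. Beta$(1,\alpha)$ weights, the iterates from any fully supported initial guess are distributed in the long run as one and the same Dirichlet process. This extends Sethuraman's stick-breaking construction [25] from direct observations to noisy ones. No smoothness of the kernel beyond continuity is needed, and the model may be misspecified.

In Section 4 we prove a converse: no other weight distribution guarantees that the initial guess is forgotten. In particular, no constant weight does, however small. Section 5 discusses the scope of these results, and the proofs are in the Appendix.

## 2. Newton's Algorithm with Random Weights

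### 2.1 Algorithm and Examples

Let $\Theta$ be a compact metric space and $\mathcal P$ the compact space of probability measures on $\Theta$ with the weak topology. Write $F(g)=\int g\,dF$. Throughout, $p(x|\theta)$ is measurable in $x$ and continuous in $\theta$. We put $p_x=p(x|\cdot)$, so that $\Pi_F(x)=F(p_x)$.

**Newton's Algorithm.** Given $F_0\in\mathcal P$ and weights $w_i\in(0,1)$, set
$$
F_i(d\theta)=(1-w_i)F_{i-1}(d\theta)+w_i\,\frac{p(X_i|\theta)\,F_{i-1}(d\theta)}{F_{i-1}(p_{X_i})},\qquad i\ge1. \tag{2.1}
$$

For a positive continuous $g$, let $g\star F$ be the probability measure $g\,dF/F(g)$. Then (2.1) reads
$$
F_i=(1+s_ip_{X_i})\star F_{i-1},\qquad s_i=\frac{w_i}{(1-w_i)F_{i-1}(p_{X_i})}. \tag{2.2}
$$
Newton steps with given weights do not commute, but steps with given values of $s$ do. If $w_i\sim\mathrm{Beta}(1,\beta)$ independently of $X_i$ and the past, then $s_i$ has conditional density
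$$
\beta\,\Pi\,(1+s\Pi)^{-\beta-1},\qquad s>0,\quad \Pi=F_{i-1}(p_{X_i}). \tag{2.3}
$$

**Example 2.1 (No noise).** If $\Theta$ is finite and $p(x|\theta)=1\{x=\theta\}$, then $F_i=(1-w_i)F_{i-1}+w_i\delta_{X_i}$. With i.i.d. data and i.i.d. Beta$(1,\alpha)$ weights, this is the chain of Feigin and Tweedie [9]. Its stationary law is Dirichlet by Sethuraman's identity [25]. The update is affine here, while for a noisy kernel it is nonlinear.

**Example 2.2 (Lottery model).** Read $F_i\{\theta\}$ as the share of a habitat held by species $\theta$ in year $i$. Read $w_i$ as the fraction of adults that die, and $p(X_i|\theta)$ as the fecundity of species $\theta$. Then (2.1) is the lottery model of Chesson and Warner [4] with a death rate common to all species.

### 2.2 The Dirichlet Process

Let $\mathscr D(\alpha,G)$ be the law of the Dirichlet process with precision $\alpha>0$ and mean $G\in\mathcal P$ [10]. We use the following known property.

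**Lemma 2.3.** *If $F\sim\mathscr D(\alpha,G)$, $g$ is positive and continuous, and $\Phi\ge0$ is measurable, then*
$$
\mathbb E\bigl[\Phi(g\star F)\,F(g)^{-\alpha}\bigr]=e^{-\alpha G(\log g)}\,\mathbb E\,\Phi(F).
$$

The case $\Phi=1$ is the Cifarelli–Regazzini identity [5]. The general case is the quasi-invariance studied by Tsilevich, Vershik and Yor [27] and Handa [13]. Its short proof is recalled in Appendix A.1.

### 2.3 An Exact Distribution

The customary weights $w_i=(\alpha+i)^{-1}$ are the means of the Beta$(1,\alpha+i-1)$ distributions. Suppose that we draw the weights from these distributions, and draw the initial guess from the prior.

**Theorem 2.4.** *Fix data $x_1,\dots,x_n$ with $\Pi_G(x_i)>0$. Let $F_0\sim\mathscr D(\alpha,G)$ and $w_i\sim\mathrm{Beta}(1,\alpha+i-1)$, all independent. Put*
$$
g_i=\prod_{j\le i}(1+s_jp_{x_j}),\qquad \tilde p_i=p_{x_i}\,g_{i-1}/g_n .
$$
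*With respect to $ds_1\cdots ds_n\,\mathscr D(\alpha,G)(dF)$, the joint density of $(s_1,\dots,s_n,F_n)$ is*
$$
\alpha(\alpha+1)\cdots(\alpha+n-1)\;e^{-\alpha G(\log g_n)}\prod_{i=1}^nF(\tilde p_i). \tag{2.4}
$$

**Remark 2.5.** Given $s_1,\dots,s_n$, the estimate $F_n$ is therefore an exact draw from a Dirichlet process mixture posterior [1], with $\tilde p_i$ in place of the likelihood $p_{x_i}$. Martin and Ghosh ask which prior underlies Newton's estimate. For the randomized estimate, (2.4) keeps the Dirichlet process prior and places the whole discrepancy in the likelihood. In Example 2.1 we have $\tilde p_i\propto p_{x_i}$, and the discrepancy disappears, as in the Bayesian bootstrap [23]. The variables $s_i$ resemble the latent variable of James, Lijoi and Prünster [15].

## 3. Stick-Breaking Weights

### 3.1 Review of Convergence Results

For square-summable weights, the consistency theorem of [18] has been extended to general parameter spaces [26], misspecified models [19] and less regular kernels [7]. Rates are given in [17, 19]. Fortini and Petrone [12] obtain asymptotic Bayesian properties when the data follow the algorithm's own predictive rule. Favaro and Fortini [8] compare the resulting empirical Bayes rule with the Bayes rule for Poisson data, and Flores [11] interprets the recursion as a gradient flow. For constant weights, Orseau, Lattimore and Legg [22] bound the cumulative predictive loss. None of these results identifies a long-run distribution for nonvanishing weights.

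For the lottery model, criteria for survival and extinction are given in [2, 3, 24]. They are expressed through averages over stationary laws that are generally unknown. Hatfield and Chesson [14] obtain Dirichlet stationary laws in a diffusion approximation. We know of no earlier exact solution of the recursion itself for a general kernel.

### 3.2 The Dirichlet Limit

We make the following assumptions.

- ⟨SB1⟩ The $X_i$ are i.i.d. with law $M$. The $w_i$ are i.i.d. Beta$(1,\alpha)$ and independent of the data.
- ⟨SB2⟩ Either $\Theta$ is finite and $p_x\not\equiv0$ for $M$-a.e. $x$, or $p_x>0$ for $M$-a.e. $x$ and $\int\log(\max p_x/\min p_x)\,M(dx)<\infty$.
- ⟨SB3⟩ If $G,H\in\mathcal P$ and, for $M$-a.e. $x$, the variable $p(x|\theta)$ has the same distribution under $\theta\sim G$ as under $\theta\sim H$, then $G=H$.

The law $M$ need not be a mixture. Identifiability, relative to $M$, asks that the *means* of the variables $p(x|\theta)$ determine $G$, so it implies SB3. But SB3 also holds if $p_x$ is injective with positive probability, as in binomial mixtures that are not identifiable. For the normal location kernel, SB2 and SB3 hold whenever $M$ has a density and a finite mean.

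For $G\in\mathcal P$, define
$$
D_G(\theta)=\alpha\int\!\!\int_0^\infty\frac{p(x|\theta)}{1+s\,p(x|\theta)}\,
\exp\bigl\{-\alpha\,G(\log(1+sp_x))\bigr\}\,ds\,M(dx). \tag{3.1}
$$
If $\Pi_G>0$ $M$-a.e., then Theorem 2.4 with $n=1$ shows that one step of the algorithm acts by
$$
\mathscr D(\alpha,G)(dF)\ \longmapsto\ F(D_G)\,\mathscr D(\alpha,G)(dF). \tag{3.2}
$$

**Theorem 3.1.** *Assume SB1–SB3.*

*(a) There is exactly one $G_\alpha\in\mathcal P$ such that $D_{G_\alpha}(\theta)\le1$ for all $\theta\in\Theta$.*

*(b) The law $\mathscr D(\alpha,G_\alpha)$ is stationary for the Markov chain $\{F_n\}$.*

*(c) For every $F_0$ with support $\Theta$, almost surely,*
$$
\frac1n\sum_{i=1}^n\delta_{F_i}\to\mathscr D(\alpha,G_\alpha)
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nF_i\to G_\alpha
$$
*weakly, on $\mathcal P$ and on $\Theta$ respectively.*

The kernel thus affects the limit only through its mean $G_\alpha$. For instance, the stationary variance of $F_n(h)$ is exactly $\mathrm{Var}_{G_\alpha}(h)/(\alpha+1)$, however noisy the observations are.

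The proof, in Appendix A.2, compares the path with a time-reversed path. Because the steps (2.2) commute, the two agree in their long-run frequencies. This forces every limit law to satisfy the identity in Lemma 2.3.

As the weights become small, $G_\alpha$ approaches the set of Kullback–Leibler minimizers.

**Proposition 3.2.** *Under SB2 and SB3, every weak limit point $G$ of $G_\alpha$ as $\alpha\to\infty$ satisfies $\int\log(\Pi_H/\Pi_G)\,dM\le0$ for all $H\in\mathcal P$. If $M$ has density $\Pi_F$ and the mixture is identifiable, then $G_\alpha\to F$.*

### 3.3 Examples

**Example 3.3 (Censored data).** Let $\Theta$ be finite and let $p_x$ be proportional to the indicator of a set $A_x$. Assume that the values $G(A_x)$, for $M$-a.e. $x$, determine $G$. Then
$$
D_G(\theta)=\int\frac{1\{\theta\in A_x\}}{G(A_x)}\,M(dx),
$$
which does not involve $\alpha$. If the data come from $\Pi_F$, then $G_\alpha=F$, so the averaged iterates are consistent for every fixed $\alpha$. If $M$ is the empirical law of a data set, then $D_G\le1$ characterizes Turnbull's maximum likelihood estimate $\widehat G$ [28]. Running (2.1) on resampled observations then gives the long-run law $\mathscr D(\alpha,\widehat G)$.

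**Example 3.4 (Two components).** In general $G_\alpha$ is biased. Let $\Theta=\{1,2\}$ index two distinct normal densities. Integration by parts in (3.1) gives
$$
D_{\delta_1}(2)=1+\alpha\,\mathbb E\log\{1-w+w\,p(X|2)/p(X|1)\}.
$$
Hence $G_\alpha=\delta_1$ exactly when this expectation is nonpositive, in agreement with the invasion criterion of [3]. Suppose that the data come from $\Pi_F$. By Jensen's inequality the expectation is negative when $F=\delta_1$, and so also when $F\{2\}$ is small. A sufficiently rare component is removed altogether.

**Example 3.5 (Compact $\Theta$).** Take a von Mises location kernel on the circle, with $M$ and $F_0$ uniform. By symmetry $G_\alpha$ is uniform. Every $F_n$ has an analytic density, but the long-run law is that of a Dirichlet process with uniform mean, whose realizations are discrete.

## 4. Other Weight Distributions

It may seem that Beta weights only make the limit computable, and that forgetting holds much more widely. The next theorem, proved in Appendix A.4, shows otherwise.

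**Theorem 4.1.** *Let the weights be i.i.d. and independent of the data, with a law $W$ on $(0,1)$ that is not Beta$(1,\alpha)$ for any $\alpha$. Then there is an identifiable mixture model with a finite sample space and twelve components, split into halves $\Theta_0$ and $\Theta_1$, with the following property. Let the data be i.i.d. from the uniform mixture. For each $\eta>0$ and $j\in\{0,1\}$, there is a strictly positive $F_0$ such that*
$$
\mathbb P\{F_n(\Theta_j)\to1\}\ge1-\eta .
$$

Combining this with Theorem 3.1 answers the question in the Introduction.

**Corollary 4.2.** *For i.i.d. weights with law $W$ on $(0,1)$, independent of the data, the following are equivalent.*

1. *In every identifiable finite mixture, with i.i.d. data from a strictly positive mixing distribution, $n^{-1}\sum_{i\le n}F_i$ converges almost surely to a limit that is the same for all strictly positive $F_0$.*
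2. *$W=\mathrm{Beta}(1,\alpha)$ for some $\alpha>0$.*

**Remark 4.3.** In the language of Example 2.2, a lottery model with any constant death rate can have two communities, each of which resists invasion by the other. Under SB1–SB3 this cannot happen, and the long-run mean abundances are found by solving $D_G\le1$.

## 5. Discussion

Newton's algorithm was proposed as an approximation to a Dirichlet process calculation. With Beta weights the connection is exact, and among i.i.d. weights these are the only ones that always remove the influence of the initial guess.

The model in Theorem 4.1 depends on $W$, and its two halves are hard to tell apart from the data. The theorem rules out a guarantee that is uniform over models. It does not say that a fixed model is badly fitted when the weight is small enough.

Theorem 3.1(c) describes the distribution of the iterates over time. It does not assert that two runs on the same data approach each other. It implies convergence in law of an iterate chosen uniformly from the first $n$, but we have not proved this for the last iterate.

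**Conjecture.** Under the conditions of Theorem 3.1(c), the law of $F_n$ converges weakly to $\mathscr D(\alpha,G_\alpha)$.

## Appendix: Proofs

### A.1 Proofs of Lemma 2.3 and Theorem 2.4

*Proof of Lemma 2.3.* By scaling we may assume $g\ge1$. Let $\tau\sim\mathrm{Gamma}(\alpha,1)$ be independent of $F$. Then $\xi=\tau F$ is a gamma process, with $\mathbb Ee^{-\xi(h)}=e^{-\alpha G(\log(1+h))}$ for continuous $h\ge0$. Applying this to $g-1+gh$ gives
$$
\mathbb E\bigl[e^{-\xi(g-1)}e^{-(g\xi)(h)}\bigr]=e^{-\alpha G(\log g)}\,\mathbb Ee^{-\xi(h)} .
$$
Laplace functionals determine laws, so $\mathbb E[e^{-\xi(g-1)}\Phi(g\star F)]=e^{-\alpha G(\log g)}\mathbb E\Phi(F)$. Finally, $\mathbb E[e^{-\xi(g-1)}\mid F]=F(g)^{-\alpha}$. ∎

*Proof of Theorem 2.4.* Put $Z_i=F_0(g_i)$ and $\Pi_i=F_{i-1}(p_{x_i})$, which is positive almost surely. Since $F_i=g_i\star F_0$,
$$
1+s_i\Pi_i=Z_i/Z_{i-1},\qquad \Pi_i=F_n(\tilde p_i)\,Z_n/Z_{i-1}.
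$$
Also $\prod_{i\le n}(Z_n/Z_{i-1})=\prod_{i\le n}(Z_i/Z_{i-1})^i$. By (2.3), the density of $(s_1,\dots,s_n)$ given $F_0$ is therefore
$$
\prod_{i=1}^n(\alpha+i-1)\,\Pi_i\,(1+s_i\Pi_i)^{-\alpha-i}
=F_0(g_n)^{-\alpha}\prod_{i=1}^n(\alpha+i-1)\,F_n(\tilde p_i).
$$
For fixed $s_1,\dots,s_n$, the functions $g_n$ and $\tilde p_i$ are nonrandom. Integrating over $F_0$ by Lemma 2.3, with $g=g_n$, gives (2.4). ∎

### A.2 Proof of Theorem 3.1

Multiplying $p_x$ by a positive constant changes neither (2.1) nor (3.1). We therefore normalize $\max p_x=1$ and regard $M$ as the law of $p=p_X$ on the separable space $C(\Theta)$. For $z=(p,s)$ with $s>0$, put
$$
\lambda(dz)=M(dp)\,ds,\qquad \ell_z=\log(1+sp),\qquad T_zF=e^{\ell_z}\star F .
$$
The maps $T_z$ commute, and $F_i=T_{z_i}\cdots T_{z_1}F_0$ with $z_i=(p_{X_i},s_i)$.

In the following lemma, $\kappa$ is evaluated at the state *after* each step, so the bound is not immediate. The proof borrows the stack construction of Diaconis and Fulton [6].

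**Lemma A.1.** *Let $\kappa(F,z)\ge0$ be measurable in $z$ and continuous in $F$. Suppose that $\bar\kappa=\sup_F\kappa(F,\cdot)$ is $\lambda$-integrable and that $\int\kappa(F,z)\,\lambda(dz)\le1$ for all $F$. Put*
$$
I_n=\int\prod_{i=1}^n\kappa(T_{z_i}\cdots T_{z_1}F_0,\;z_i)\,\lambda(dz_1)\cdots\lambda(dz_n).
$$
*Then $\limsup n^{-1}\log I_n\le0$.*

*Proof.* Let $c=\int\bar\kappa\,d\lambda$, which we may assume positive. On $\{\bar\kappa>0\}$, replace $\lambda$ by $\bar\kappa\lambda/c$ and $\kappa$ by $c\kappa/\bar\kappa$. This leaves $I_n$ unchanged, makes $\lambda$ a probability and gives $\kappa\le c$.

Fix $\eta>0$. Since $C(\mathcal P)$ is separable, there is a finite measurable partition $B_0,\dots,B_m$ such that $\lambda(B_0)\le\eta/c$ and
$$
\|\kappa(\cdot,z)-\kappa(\cdot,z')\|_\infty\le\eta\qquad\text{for } z,z'\in B_j,\ j\ge1 .
$$
Discard null cells and set $a(F,j)=\lambda(B_j)\sup_{z\in B_j}\kappa(F,z)$. Then $\sum_ja(F,j)\le1+2\eta$ for all $F$.

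An i.i.d. sample from $\lambda$ can be generated as follows. For each $j$, prepare an independent infinite stack of i.i.d. draws from $\lambda(\cdot\mid B_j)$. Then draw i.i.d. labels $j_1,j_2,\dots$ with probabilities $\lambda(B_j)$, and let $z_i$ be the first unused entry of stack $j_i$.

Let $N_i$ be the vector of counts of the labels $j_1,\dots,j_i$. Given the stacks, commutativity shows that $T_{z_i}\cdots T_{z_1}F_0$ is a function $\Gamma(N_i)$ of $N_i$ alone. Thus
$$
I_n\le\mathbb E\sum_{j_1,\dots,j_n}\prod_{i=1}^na(\Gamma(N_i),j_i),
$$
where the expectation is over the stacks. Let $A(N)$ be the sum of these products over the label sequences with final count $N$. Then $A(0)=1$ and
$$
A(N)=\sum_{j:\,N^j\ge1}a(\Gamma(N),j)\,A(N-e_j).
$$
By induction, $A(N)\le(1+2\eta)^n$ when the entries of $N$ sum to $n$. Hence $I_n\le(n+1)^{m+1}(1+2\eta)^n$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 3.1.*

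**Step 1: existence and stationarity.** Put $\psi(s)=\alpha G(\log(1+sp))$. Integrating (3.1) against $G$ gives
$$
G(D_G)=\int\!\!\int_0^\infty\psi'(s)e^{-\psi(s)}\,ds\,M(dp)=M\{G(p)>0\}\le1. \tag{A.1}
$$
Let $D^{(j)}_G$ be (3.1) with the integral restricted to $s\le j$. It is jointly continuous in $(G,\theta)$. The map $G\mapsto\arg\max_{H\in\mathcal P}H(D_G^{(j)})$ therefore has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $G_j$, and
$$
\max_\theta D^{(j)}_{G_j}(\theta)=G_j(D^{(j)}_{G_j})\le1 .
$$
Since $D^{(i)}\le D^{(j)}$ for $i\le j$, any limit point $G$ of $\{G_j\}$ has $D_G^{(i)}\le1$ for every $i$. Hence $D_G\le1$.

From now on, let $G$ be any solution of $D_G\le1$. Then $G(p)>0$ for $M$-a.e. $p$. This is clear for a positive kernel, and for finite $\Theta$ its failure would make some $D_G(\theta)$ infinite. By (A.1), $D_G=1$ $G$-a.e., so $F(D_G)=1$ for $\mathscr D(\alpha,G)$-a.e. $F$. Stationarity follows from (3.2).

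We now prove (c) with this $G$. That also proves uniqueness, since the limit of $n^{-1}\sum F_i$ does not depend on the choice of solution.

**Step 2: the reversed chain.** We use the classical device of guessing a time reversal [16]. Define
$$
q(F,z)=\frac{\alpha F(p)}{(1+sF(p))^{\alpha+1}},\qquad
r(F,z)=\alpha\,e^{-\alpha G(\ell_z)}\,F\Bigl(\frac p{1+sp}\Bigr).
$$
Every $F_i$ has full support. By (2.3), $(z_1,\dots,z_n)$ has the positive density $\prod_iq(F_{i-1},z_i)$ with respect to $\lambda^n$. Also $\int r(F,z)\,\lambda(dz)=F(D_G)\le1$.

The function $\sup_Fr(F,\cdot)$ is $\lambda$-integrable. For finite $\Theta$ it is at most $\sum_\theta r(\delta_\theta,\cdot)$. In the other case of SB2, its integral over $s$ is at most
$$
\alpha\int_0^\infty\frac{(1+s\min p)^{-\alpha}}{1+s}\,ds\le\alpha\log(1+1/\min p)+1,
$$
which is $M$-integrable.

Direct substitution gives
$$
r(T_zF,z)=q(F,z)\,F(e^{\ell_z})^{\alpha}e^{-\alpha G(\ell_z)} . \tag{A.2}
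$$
With $u_n=\sum_{i\le n}\ell_{z_i}$, this telescopes to
$$
\Lambda_n:=\sum_{i=1}^n\log\frac{r(F_i,z_i)}{q(F_{i-1},z_i)}=\alpha\{\log F_0(e^{u_n})-G(u_n)\}.
$$
We claim that
$$
\liminf n^{-1}\Lambda_n\ge0\quad\text{a.s.} \tag{A.3}
$$
For finite $\Theta$, this follows from $\Lambda_n\ge\alpha\log\min_\theta F_0\{\theta\}$. Otherwise, let $\omega_i(\delta)$ be the modulus of continuity of $\log p_{X_i}$, which dominates that of $\ell_{z_i}$. By compactness and full support, all balls of radius $\delta$ have $F_0$-measure at least some $c_\delta>0$. Integrating over the ball around a maximizer of $u_n$ gives
$$
\Lambda_n/\alpha\ge\log c_\delta-\sum_{i\le n}\omega_i(\delta).
$$
By SB2 and dominated convergence, $\mathbb E\omega_1(\delta)\to0$ as $\delta\to0$. The strong law now gives (A.3).

**Step 3: two laws of large numbers.** Let $h(F,z)$ be measurable, continuous in $F$, and bounded by $1$ in absolute value. Put
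$$
h^+(F)=\int q(F,z)\,h(T_zF,z)\,\lambda(dz),\qquad h^-(F)=\int r(F,z)\,h(F,z)\,\lambda(dz).
$$
The strong law for bounded martingale differences gives
$$
\frac1n\sum_{i\le n}\{h(F_i,z_i)-h^+(F_{i-1})\}\to0\quad\text{a.s.} \tag{A.4}
$$

The function $h^-$ is continuous by dominated convergence. For $0<t\le1$, let $\kappa=r\exp\{th-th^--t^2\}$. Since
$$
\int re^{th}\,d\lambda\le1+th^-+t^2\le e^{th^-+t^2},
$$
Lemma A.1 applies to $\kappa$. Moreover, $I_n=\mathbb E\prod_{i\le n}\kappa(F_i,z_i)/q(F_{i-1},z_i)$. Markov's inequality and the Borel–Cantelli lemma yield
$$
\limsup\frac1n\Bigl[\Lambda_n+t\sum_{i\le n}\{h(F_i,z_i)-h^-(F_i)\}\Bigr]\le t^2\quad\text{a.s.}
$$
Use (A.3), divide by $t$, and let $t\to0$ along a sequence. Doing the same for $-h$ gives
$$
\frac1n\sum_{i\le n}\{h(F_i,z_i)-h^-(F_i)\}\to0\quad\text{a.s.} \tag{A.5}
$$

**Step 4: limit points.** Apply (A.4) and (A.5) to $h\equiv1$ and to the functions $h=\Phi(F)1_B(z)$. Here $\Phi$ ranges over a countable dense subset of the unit ball of $C(\mathcal P)$. The set $B$ ranges over a countable generating $\pi$-system of sets on which $s$ is bounded, including the sets $\{s\le j\}$. For these product functions $h^+$ is continuous, because $q\le\alpha$ and $\lambda(B)<\infty$.

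Fix a sample path on which all these limits hold, and let $\mu$ be a weak limit point of $n^{-1}\sum_{i\le n}\delta_{F_i}$. From $h\equiv1$ we obtain $\iint r\,d\lambda\,d\mu=1$. From the product functions we obtain $\mu(h^+)=\mu(h^-)$. Hence, for $\lambda$-a.e. $z$,
$$
\int q(F,z)\,\Phi(T_zF)\,\mu(dF)=\int r(F,z)\,\Phi(F)\,\mu(dF) \tag{A.6}
$$
for all continuous $\Phi$, and so for all nonnegative measurable $\Phi$.

Taking $\Phi=1$ and integrating over $z$ shows that $F(p)>0$ for $\mu\otimes M$-a.e. $(F,p)$. Thus, for $\lambda$-a.e. $z$, both $r(F,z)$ and $r(T_zF,z)$ are positive for $\mu$-a.e. $F$.

For $u\in C(\Theta)$, define an operator on $C(\mathcal P)$ by
$$
U_u\Phi(F)=e^{\alpha G(u)}F(e^u)^{-\alpha}\,\Phi(e^u\star F).
$$
Replace $\Phi$ in (A.6) by $\Phi1\{r>0\}/r$ and use (A.2). This shows that, for $\lambda$-a.e. $z$, the function $\ell_z$ belongs to
$$
\mathcal H=\{u\in C(\Theta):\ \mu(U_u\Phi)=\mu(\Phi)\text{ for all }\Phi\in C(\mathcal P)\}.
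$$

**Step 5: identification.** We have $U_uU_v=U_{u+v}$, and $U_u$ is the identity for constant $u$. So $\mathcal H$ is an additive group containing the constants. It is closed by dominated convergence. For $M$-a.e. $p$ it therefore contains $\ell_{(p,s)}$ for every $s\ge0$. For every real $t$ it also contains
$$
\lim_{\varepsilon\downarrow0}\lfloor t/\varepsilon\rfloor\{\ell_{(p,s+\varepsilon)}-\ell_{(p,s)}\}=\frac{tp}{1+sp}.
$$
Thus $\mathcal H$ contains the closed linear span $\mathcal V$ of these functions and the constants. Differentiating at $s=0$ shows that $\mathcal V$ contains all powers of $p$, for $M$-a.e. $p$.

If $\mathcal V\ne C(\Theta)$, some nonzero signed measure annihilates $\mathcal V$. It has total mass zero, so it is a multiple of $H_1-H_2$ for distinct $H_1,H_2\in\mathcal P$. Then $M$-a.e. $p$ has the same moments, and hence the same law, under $H_1$ and $H_2$. This contradicts SB3, so $\mathcal H=C(\Theta)$.

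Taking $\Phi=1$ now gives $\int F(g)^{-\alpha}\mu(dF)=e^{-\alpha G(\log g)}$ for all positive continuous $g$. By Lemma 2.3, $\mathscr D(\alpha,G)$ satisfies the same identity. Put $g=1+tv$ and expand in $t$. All the binomial coefficients $\binom{-\alpha}{k}$ are nonzero, so $F(v)$ has the same moments under both laws, for every $v\in C(\Theta)$. By the Cramér–Wold theorem, $\mu=\mathscr D(\alpha,G)$.

Compactness gives the first convergence in (c), and taking means gives the second. ∎

### A.3 Proof of Proposition 3.2

Substitute $s=t/\alpha$ in (3.1) and use $\log(1+y)\le y$ to get
$$
1\ge\int\!\!\int_0^\infty\frac{p(x|\theta)}{1+t\,p(x|\theta)/\alpha}\,e^{-t\Pi_{G_\alpha}(x)}\,dt\,M(dx).
$$
By Fatou's lemma, any limit point $G$ satisfies $\int p(x|\theta)/\Pi_G(x)\,M(dx)\le1$ for all $\theta$. With SB2, this also shows that $\Pi_G>0$ $M$-a.e. Integrate over $H$ and apply Jensen's inequality to obtain the first claim. If $M$ has density $\Pi_F$, the choice $H=F$ shows that the Kullback–Leibler divergence between $\Pi_F$ and $\Pi_G$ is zero. Identifiability gives $G=F$. ∎

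### A.4 Proof of Theorem 4.1

We first build a six-component model whose long-run law is invariant under a transitive group but is not exchangeable. We then use the failure of exchangeability to make two copies of this model exclude each other.

**Step 1: six components.** Let $C=\mathbb Z_3\times\mathbb Z_2$, with rows labeled $1,2,3$ and columns $0,1$. Fix $\rho\in(0,1)$. To generate an observation, draw $(I,J)$ uniformly from $C$. With probability $\rho$ the likelihood is the indicator of $(I,J)$, and we call the observation exact. Otherwise the likelihood is the indicator of row $I$.

For a strictly positive estimate $\varphi$, let $Y_i=\varphi_{i0}+\varphi_{i1}$ and $R_i=\varphi_{i1}/Y_i$. One step of (2.1) gives
$$
Y'=(1-w)Y+we_I. \tag{A.7}
$$
The vector $R$ changes only at exact observations, where $R_I'=R_I+(w/Y_I')(J-R_I)$. Note that $w\le Y_I'\le1$.

Run the chain from two starting points with the same data and weights. After $n$ steps, the $Y$ coordinates differ by at most $\pi_n=\prod_{j\le n}(1-w_j)$. The mean absolute difference $d_n$ of the two values of $R_i$ satisfies
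$$
d_n\le(1-\rho\,\mathbb Ew/3)\,d_{n-1}+\mathbb E\min(1,\pi_n/w_n).
$$
The last term tends to zero, so $d_n\to0$ uniformly in the starting points. Taking one starting point to be a later state of the chain shows that the laws of $(Y,R)$ are Cauchy in Wasserstein distance. They therefore converge, uniformly in the starting point, to a law $\mu_\rho$ on the product of the closed simplex and $[0,1]^3$. The corresponding law of $\varphi$ is invariant under translations of $C$.

**Step 2: for some $\rho$, the vector $\varphi$ is not exchangeable under $\mu_\rho$.** Suppose otherwise, and let $\mu_0$ be a weak limit point of $\mu_\rho$ as $\rho\to0$. Then $\varphi$ is exchangeable under $\mu_0$.

Let $P_0$ be the Feller kernel that applies (A.7) and leaves $R$ fixed. For continuous $\Phi$ we have $|\mu_\rho(\Phi)-\mu_\rho(P_0\Phi)|\le2\rho\|\Phi\|_\infty$, so $\mu_0$ is $P_0$-invariant. Iterating $P_0$ shows that, under $\mu_0$, $Y$ is independent of $R$ and has the unique stationary law of (A.7).

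Put $c=4\,\mathbb E[R_2(1-R_2)]$. Exchangeability and independence give, for $k\ge0$,
$$
\mathbb E[Y_1^kY_2Y_3]=4\,\mathbb E[Y_1^k\varphi_{20}\varphi_{21}]=c\,\mathbb E[Y_1^kY_2^2].
$$
Thus $V=Y_2Y_3-cY_2^2$ is orthogonal to every polynomial in $Y_1$. After a step of (A.7),
$$
V'=(1-w)^2V+1\{I=2\}\{w(1-w)(Y_3-2cY_2)-cw^2\}+1\{I=3\}\,w(1-w)Y_2 .
$$
Multiply by $(Y_1')^k$ and take expectations. The left side vanishes by stationarity, and the first term on the right vanishes by orthogonality. Write $y_k=\mathbb EY_1^k$, so that $\mathbb E[Y_1^kY_2]=\mathbb E[Y_1^kY_3]=(y_k-y_{k+1})/2$. We obtain
$$
(1-c)(y_k-y_{k+1})\,\mathbb E[w(1-w)^{k+1}]=c\,y_k\,\mathbb E[w^2(1-w)^k]. \tag{A.8}
$$
The case $k=0$ shows that $0<c<1$. Stationarity of (A.7) also gives, for $k\ge1$,
$$
y_k\{1-\mathbb E(1-w)^k\}=\frac13\sum_{j=1}^k\binom kj\mathbb E[w^j(1-w)^{k-j}]\,y_{k-j}. \tag{A.9}
$$

Both equations are linear and homogeneous in the moments $m_j=\mathbb Ew^j$, $j\ge1$. By (A.9), the ratios $m_j/m_1$ with $j\le k+1$ determine $y_0,\dots,y_{k+1}$. Then (A.8) determines $m_{k+2}/m_1$, because its coefficient there is
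$$
\pm\{(1-c)(y_k-y_{k+1})+cy_k\}\ne0 .
$$
By induction, $c$ determines every ratio $m_j/m_1$.

Now let $\alpha=3c/(1-c)$. For Beta$(1,\alpha)$ weights, $Y_1\sim\mathrm{Beta}(\alpha/3,2\alpha/3)$ by Example 3.3, and
$$
1-\frac{y_{k+1}}{y_k}=\frac{2\alpha}{3(\alpha+k)},\qquad
\frac{\mathbb E[w^2(1-w)^k]}{\mathbb E[w(1-w)^{k+1}]}=\frac2{\alpha+k}.
$$
So these weights satisfy (A.8) and (A.9) with the same $c$. The size-biased versions of $W$ and Beta$(1,\alpha)$ therefore have the same moments. Neither law charges zero, so $W=\mathrm{Beta}(1,\alpha)$, a contradiction.

Fix a value of $\rho$ for which $\varphi$ is not exchangeable.

**Step 3: two likelihood vectors.** Let $\varphi\sim\mu_\rho$ and $w\sim W$ be independent. For strictly positive vectors $a,b$ on $C$, define
$$
S_a=\frac w{(1-w)\varphi(a)},\qquad
\Psi(s)=\sum_{k\in C}\log\frac{1+sb_k}{1+sa_k},\qquad
\Xi(a,b)=\mathbb E\Psi(S_a)-\mathbb E\Psi(S_b).
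$$
The function $\Psi$ is bounded. We claim that $\Xi(a,b)<0$ for some $a$ and $b$.

Suppose not. Fix $k\in C$, a permutation $\sigma$ of $C$, and a positive $a$ with $a_k=1$. For small $t$ of either sign, take $b=(a+te_k)\circ\sigma$. Then $\Psi(s)=ts/(1+s)+O(t^2)$ uniformly in $s$. Hence
$$
\Xi(a,b)=t\Bigl\{\mathbb E\frac{S_a}{1+S_a}-\mathbb E\frac{S_{a\circ\sigma}}{1+S_{a\circ\sigma}}\Bigr\}+o(t),
$$
and the expression in braces must vanish. For $a=1-\tau v$, with $v_k=0$ and $\tau$ small,
$$
\mathbb E\frac{S_a}{1+S_a}=\sum_{j\ge0}\tau^j\,\mathbb E[w(1-w)^j]\,\mathbb E[\varphi(v)^j].
$$
It follows that $\varphi(v)$ and $\varphi(v\circ\sigma)$ have the same moments. Adding a constant to $v$ removes the restriction $v_k=0$. So $\varphi$ is exchangeable, a contradiction.

Fix $a$ and $b$ with $\Xi(a,b)<0$.

**Step 4: twelve components.** Let $\Theta$ be the group $C\times\mathbb Z_2$, and put $\Theta_j=C\times\{j\}$. For small $\varepsilon>0$, draw a likelihood vector $v$ on $\Theta$ as follows.

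- With probability $1-\varepsilon$, draw a vector as in Step 1 and use it on both halves.
- With probability $\varepsilon(1-\varepsilon)$, use a uniformly random translate of the vector that equals $a$ on $\Theta_0$ and $b$ on $\Theta_1$.
- With probability $\varepsilon^2$, use $1+e_\theta$ with $\theta$ uniform.

Call observations of the last two kinds special. The law $M$ of $v$ has finite support and is translation invariant. Let $\bar v$ be the average of the entries of $v$, and define
$$
p(v|\theta)=M\{v\}\,v(\theta)/\bar v .
$$
The sum $\sum_vp(v|\theta)$ is constant in $\theta$ and has average one, so this is a kernel. Its uniform mixture is $M$. It is identifiable because $F(1+e_\theta)=1+F\{\theta\}$.

For $k\in C$, let $L_k=\log(F\{(k,1)\}/F\{(k,0)\})$. Between special observations the $L_k$ do not change, and the marginal $\varphi$ of $F$ on $C$ follows the chain of Step 1. At a special observation, $L_k$ changes by
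$$
\log\frac{1+s\,v(k,1)}{1+s\,v(k,0)},\qquad s=\frac{w}{(1-w)F(v)} .
$$
This is bounded by a constant independent of $\varepsilon$. For observations of the second kind, its mean is a continuous function of $F$ on the closed simplex. At $F=\varphi\otimes\delta_0$ with $\varphi\sim\mu_\rho$, that mean averages to $\Xi(a,b)/12$ for each $k$, by translation invariance.

If $\max_kL_k\le-K$, then $F$ is within $e^{-K}$ of $\varphi\otimes\delta_0$ in total variation. The waiting time to the next special observation is geometric with mean $1/\varepsilon$. By Step 1, the conditional law of $\varphi$ just before that observation tends to $\mu_\rho$ as $\varepsilon\to0$, uniformly in the past.

Let $L_k(j)$ be the value after the $j$th special observation, and let $\mathscr G_j$ be the history at that time. By the last two paragraphs, we can fix $\varepsilon$, $K$ and $\gamma>0$ such that, for all $k$,
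$$
\mathbb E[L_k(j+1)-L_k(j)\mid\mathscr G_j]\le-2\gamma
\qquad\text{on }\{\max_lL_l(j)\le-K\}.
$$

The martingale parts of the six sequences $L_k(j)$ have bounded increments. By Azuma's inequality and a union bound, there is an $A$ such that, with probability at least $1-\eta$, they all stay below $A+\gamma j$ for every $j$. This $A$ does not depend on $F_0$.

Choose a strictly positive $F_0$ with $\max_kL_k(0)\le-K-A$. On the event just described, induction gives $L_k(j)\le-K-\gamma j$ for all $j$ and $k$. Hence $F_n(\Theta_0)\to1$. The model is symmetric in its two halves, so the same argument applies to $\Theta_1$. ∎
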